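# SECOND ORDER NECESSARY CONDITIONS IN OPTIMAL CONTROL WITH ONE MULTIPLIER AND FINITELY MANY TEST VARIATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study optimal control problems with twice continuously differentiable data, a convex set of controls, and finitely many integral constraints. Normality is not assumed. A multiplier common to a set of critical variations is known to exist when the cross terms of all pairs in the set are nonpositive. We prove a theorem for an arbitrary set. If the cone of multipliers has dimension $d+1$, there are one multiplier and at most $2d$ test variations, chosen among those at which its second variation is negative, such that the second order inequality holds at every member of the set whose cross terms with the tests are nonpositive. At the other members it holds with an explicit correction. The number $2d$ is best possible. Under the pairwise hypothesis, we obtain the uncorrected inequality on the linear span of the set.

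## 1. INTRODUCTION

Warga [1] showed that the multiplier in a second order necessary condition can be chosen once for a whole set of critical variations, provided that the mixed second derivatives satisfy a sign condition for every pair in the set. Kazemi-Dehkordi and Shin [2, Theorem 4.1] formulated this principle for control problems with integral constraints, and called the pairwise hypothesis $(\beta)$. Without it, they obtain a multiplier for each variation separately, as in [3]. Their common multiplier theorem does not apply if even one pair violates $(\beta)$.

Later work has followed two main lines. In the first, due to Agrachev and Gamkrelidze [4] and Arutyunov [5], one finds a multiplier whose second variation has bounded negative index on a linear space of variations. See [6] for a survey and [7], [8] for geometric constraints and refinements. In the second, a common multiplier is obtained from additional structure: two quadratic forms [9], rank conditions (see [10] and its references), or systems of quadratic inequalities with nonpositive off-diagonal coefficients [11], [12].

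Our aim is to remove $(\beta)$ from the hypotheses. For any set of critical variations, which may be the whole critical cone, Theorem 4.1 gives a single multiplier for which the sign condition need only be checked against $2d$ test variations. Here $d$ is at most the number of active integral constraints. Theorem 4.2 is a version for convex cones. It contains the index estimate of [4], [5] for the present problem and extends it to an inequality for one-sided variations. Theorem 4.3 shows that the constants in Theorem 4.1 are sharp. The corollaries improve the common multiplier theorem of [2] both by weakening its hypothesis and by strengthening its conclusion.

The proof combines a fixed point argument, as in [1], [2], with Meshulam's theorem on clique complexes [13], [14] and a selection argument of Uspenskij's type [15]. The use of domination in graphs together with a fixed point principle goes back to Aharoni and Haxell [16]. The study of quadratic forms through the topology of their sign sets over the sphere of multipliers is due to Agrachev; see [17].

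Sections 2 and 3 describe the problem and the hypotheses, and Section 4 states the results. Section 5 contains the analytic part of the argument, and Section 6 the topological part and the examples. Section 7 concludes.

## 2. STATEMENT OF THE PROBLEM

Let $I=[t_1,t_2]$, let $X\subseteq R^n$ and $U\subseteq R^m$ be open, and let $\mathbf U$ be a set of measurable functions from $I$ to $U$. The data are

$$f:I\times X\times U\to R^n,\qquad \Psi=(\phi_0,\phi_1,\dots,\phi_M,\psi_1,\dots,\psi_N):I\times X\times U\to R^{1+M+N}.$$

Over $u\in\mathbf U$ and absolutely continuous $x:I\to X$, we minimize

$$\int_I\phi_0(t,x(t),u(t))\,dt \tag{1}$$

under the constraints

$$\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(t_1)=x_1, \tag{2}$$

$$\int_I\phi_i(t,x(t),u(t))\,dt=0,\qquad i=1,\dots,M, \tag{3}$$

$$\int_I\psi_j(t,x(t),u(t))\,dt\le0,\qquad j=1,\dots,N. \tag{4}$$

## 3. NOTATION AND ASSUMPTIONS

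Primes on $f$, $\Psi$ and $H$ denote derivatives with respect to $(x,u)$. We write $c_+=\max(c,0)$. A maximum over the empty set is zero, cones contain the origin, and $\mathbb S^j$ is the $j$-dimensional sphere.

**Assumptions**

A1. $f$ and $\Psi$ are $C^2$ in $(x,u)$ for every $t$.

A2. $f$ and $\Psi$ are measurable in $t$ for every $(x,u)$.

A3. $f$, $\Psi$ and their first and second derivatives in $(x,u)$ are bounded in norm by an integrable function $k(t)$.

A4. $U$ and $\mathbf U$ are convex.

We fix an optimal pair $(\bar x,\bar u)$. Optimality among controls uniformly close to $\bar u$ is enough. A bar indicates evaluation along this pair, and $J_a$ is the set of indices for which (4) is an equality there.

## 4. MAIN RESULTS

The *variations* are the elements of the convex cone

$$\mathcal V=\{c(u-\bar u):\ c\ge0,\ u\in\mathbf U,\ u-\bar u\in L_\infty\}.$$

For $v\in L_\infty(I,R^m)$, let $y_v$ solve $\dot y=\bar f_xy+\bar f_uv$, $y(t_1)=0$. Put

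$$\zeta_v=(y_v,v),\qquad Dv=\int_I\bar\Psi'\zeta_v\,dt,$$

$$P=\{(p_0,p_1,p_2)\in R\times R^M\times R^N:\ p_0\ge0,\ p_1=0,\ p_{2j}\ge0\text{ for }j\in J_a\}.$$

A variation $v$ is *critical* if $Dv\in-P$. The critical variations form a convex cone, which includes those of [2].

For $l=(l_0,l_1,l_2)\in R^{1+M+N}$, let $H=l^T\Psi+\lambda^Tf$, where $\dot\lambda=-\bar H_x^T$ and $\lambda(t_2)=0$. Let $\Lambda$ be the closed convex cone of all $l$ satisfying

$$l_0\ge0,\qquad l_{2j}\ge0\ \ (j\in J_a),\qquad l_{2j}=0\ \ (j\notin J_a),\qquad \int_I\bar H_uv\,dt\ge0\ \ (v\in\mathcal V). \tag{5}$$

A *multiplier* is an element of $S=\{l\in\Lambda:|l|=1\}$. Lemma 5.2 will show that $S\ne\emptyset$. Thus

$$d:=\dim\Lambda-1\qquad\text{satisfies}\qquad 0\le d\le M+|J_a|.$$

The cross term and the second variation are

$$B_l(v,w)=\int_I\big[\bar H_{xx}(y_v,y_w)+\bar H_{xu}(y_v,w)+\bar H_{xu}(y_w,v)+\bar H_{uu}(v,w)\big]dt,\qquad Q_l(v)=B_l(v,v). \tag{6}$$

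Both are linear in $l$. For a set $Y$ of critical variations, we take the pairwise condition in the form

$$(\beta)\qquad B_l(v,w)\le0\quad\text{for all }l\in S\text{ and all distinct }v,w\in Y.$$

**Remark 4.1.** The condition printed in [2, (8)] involves only $\Psi_{xx}$ and $\Psi_{uu}$. It implies $(\beta)$ when $f$ is affine in $(x,u)$ and $\Psi_{xu}=0$. In general the omitted terms are needed. In the first example of Section 6, every pair satisfies the printed condition, yet there is no common multiplier. We therefore read [2, Theorem 4.1] with the full cross term (6).

**Theorem 4.1.** Let $(\bar x,\bar u)$ be optimal for (1)–(4) under A1–A4. Let $Y$ be any set of critical variations, let $\gamma\ge0$, and put

$$V_l=\{v\in Y:\ Q_l(v)<-\gamma\}.$$

There are a multiplier $l$ and a set $\mathcal T\subseteq V_l$ of at most $2d$ elements such that, for every $v\in V_l$,

$$d\,B_l(v,h)\ge\sqrt{Q_l(v)Q_l(h)}\quad\text{for some }h\in\mathcal T. \tag{7}$$

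In particular, the choice $\gamma=0$ gives

$$Q_l(v)+d^2\max_{h\in\mathcal T}\frac{B_l(v,h)_+^2}{|Q_l(h)|}\ge0\qquad\text{for all }v\in Y. \tag{8}$$

Hence $Q_l(v)\ge0$ whenever $v\in Y$ and $B_l(v,h)\le0$ for all $h\in\mathcal T$.

**Remark 4.2.** Under $(\beta)$ we have $B_l(v,h)\le0$ for all $v\in Y$ and $h\in\mathcal T$, including $v=h$. The correction in (8) then vanishes, and we recover [2, Theorem 4.1]. A one-element set $Y$ gives the separate multiplier for each variation in [2, Theorem 4.2].

The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**Theorem 4.2.** Under the same hypotheses, let $K$ be a convex cone of critical variations, and let $L=K\cap(-K)$. There is a multiplier $l$ with the following properties.

(a) The index $a$ of $Q_l$ on $L$ is at most $d$.

(b) There are $w_1,\dots,w_a\in L$ and a set $\mathcal T\subseteq K$ of at most $2(d-a)$ elements, with $B_l(w_i,w_j)=-\delta_{ij}$, and with $B_l(h,w_i)=0$ and $Q_l(h)=-1$ for $h\in\mathcal T$, such that

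$$Q_l(v)+\sum_{i=1}^aB_l(v,w_i)^2+(d-a)^2\max_{h\in\mathcal T}B_l(v,h)_+^2\ge0\qquad\text{for all }v\in K. \tag{9}$$

**Remark 4.3.** Part (a) alone is the classical index estimate, and sharper versions of it are known in various settings [8], [9]. The addition here is (b), which holds for the same multiplier on all of $K$.

The next three corollaries retain the hypotheses of Theorem 4.1. Say that $v$ and $w$ *conflict at* $l$ if $Q_l(v)<0$, $Q_l(w)<0$ and $B_l(v,w)>0$.

**Corollary 4.1.** (a) Suppose that, at each multiplier, each element of $Y$ conflicts with at most $\Delta$ elements of $Y$. Then some multiplier satisfies $Q_l(v)\ge0$ for all but at most $2d\Delta$ elements $v\in Y$.

(b) Let $\eta\ge0$. Suppose that $B_l(v,w)\le\eta$ whenever $v,w\in Y$ conflict at a multiplier $l$. Then some multiplier satisfies $Q_l\ge-d\eta$ on $Y$.

**Corollary 4.2.** If $Y$ satisfies $(\beta)$, some multiplier satisfies $Q_l\ge0$ on the linear span of $Y$.

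**Corollary 4.3.** Let $K$ be a convex cone of critical variations. Suppose that for each multiplier $l$ there is an inner product on $K-K$ such that

(i) $\langle v,w\rangle\ge0$ for $v,w\in K$;

(ii) $Q_l$ is bounded below on the unit sphere;

(iii) every $v\in K-K$ can be written as $v^+-v^-$, where $v^\pm\in K$, $\langle v^+,v^-\rangle=0$ and $B_l(v^+,v^-)\le0$.

Then some multiplier satisfies $Q_l\ge0$ on $K-K$.

**Remark 4.4.** For purely quadratic inequality systems, Corollary 4.2 corresponds to the alternative theorems of [11], [12].

Corollary 4.3 can be checked pointwise. Let $C\subseteq R^m$ be a self-dual cone and let $C_x\subseteq R^n$. Suppose that every bounded measurable $v:I\to C$ is a critical variation and that $y_v$ takes values in $C_x$. Suppose also that, for every multiplier and almost every $t$,

- $\bar H_{xx}\le0$ on $C_x\times C_x$ and $\bar H_{xu}\le0$ on $C_x\times C$;
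- $\bar H_{uu}\le0$ on *orthogonal* pairs in $C$.

Use the inner product $\int_I(1+k)v^Tw\,dt$, and let $v^\pm(t)$ be the projections of $\pm v(t)$ onto $C$. Then (i)–(iii) hold, so one multiplier has $Q_l\ge0$ on all of $L_\infty(I,R^m)$.

**Theorem 4.3.** For every $d\ge1$ there are problems satisfying A1–A4, with optimal pairs having $\dim\Lambda=d+1$, which show the following.

(a) The number $2d$ in Theorem 4.1 cannot be lowered, even if $\gamma=0$ and the inequality in (7) is weakened to $B_l(v,h)>0$. In Corollary 4.1(a), the number of exceptions cannot be bounded by less than $d\Delta$.

(b) The factor $d$ in (7) cannot be replaced by a smaller nonnegative constant valid for all $\gamma\ge0$. The bound $-d\eta$ in Corollary 4.1(b) cannot be raised.

**Remark 4.5.** Theorem 4.1 can reject a pair that passes both the common multiplier condition of [2] and the index estimate on $L$. Take $I=[0,1]$, $\dot x=u\in R^3$, $x(0)=0$, and controls with values in $\{(z,s)\in R^2\times R:|z|\le s\le1\}$. Writing $x(1)=(z,s)$, minimize $-s$ subject to $sz=0$. These functionals are integrals of their time derivatives.

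At $\bar u=0$ all variations are critical, $L=\{0\}$, and $\Lambda=\{0\}\times R^2$. If $\int v=(z,s)$ and $\int w=(\tilde z,\tilde s)$, then $B_l(v,w)=l_1^T(s\tilde z+\tilde sz)$. In a set satisfying $(\beta)$, all the vectors $z$ are collinear, so a common multiplier exists. However, on the constant controls $Y=\{(z,1):|z|=1\}$ we have $B_l(v,w)=\frac12(Q_l(v)+Q_l(w))$, and every $Q_l$, $l\in S$, takes negative values. Thus (8) fails for every multiplier.

## 5. PARAMETER DEPENDENCE OF SOLUTIONS OF DIFFERENTIAL EQUATIONS

We expand the functionals along finite families of variations, and then derive the only consequence of optimality that the proofs use. Write $F(u)=\int_I\Psi(t,x,u)\,dt$, where $x$ solves (2). Define the vector $\mathcal Q(v)$ by $l^T\mathcal Q(v)=Q_l(v)$ for all $l\in R^{1+M+N}$.

**Lemma 5.1.** Fix $v_1,\dots,v_r\in\mathcal V$, and put $v=\sum\theta_iv_i$ with $\theta_i\ge0$. For small $|\theta|$, the control $\bar u+v$ belongs to $\mathbf U$, the value $F(\bar u+v)$ is defined and continuous in $\theta$, and

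$$F(\bar u+v)=F(\bar u)+Dv+\tfrac12\mathcal Q(v)+o(|\theta|^2). \tag{10}$$

Moreover, $l^TDv=\int_I\bar H_uv\,dt$ for every $l$.

**Proof.** Convexity gives $\bar u+v\in\mathbf U$. A tube of fixed radius about $\bar x$ lies in $X$. By A3, A4 and Gronwall's inequality, for small $\theta$ the solution $x_\theta$ exists on $I$, stays in the tube, and is Lipschitz in $\theta$ in the uniform norm. This also gives the continuity of $F$.

Put $\delta=(x_\theta-\bar x,v)$, so that $\|\delta\|_\infty=O(|\theta|)$. For $g=f$ or $g=\Psi$, Taylor's formula and dominated convergence give

$$g(t,x_\theta,\bar u+v)=\bar g+\bar g'\delta+\tfrac12\bar g''(\delta,\delta)+\rho,\qquad \|\rho\|_{L_1}=o(|\theta|^2). \tag{11}$$

Taking $g=f$ and using Gronwall's inequality, we get $x_\theta-\bar x-y_v=O(|\theta|^2)$ uniformly. We may therefore replace $\delta$ by $\zeta_v$ in the quadratic term of (11). A second application gives

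$$x_\theta=\bar x+y_v+\tfrac12z+o(|\theta|^2),\qquad \dot z=\bar f_xz+\bar f''(\zeta_v,\zeta_v),\quad z(t_1)=0.$$

Now (11) with $g=\Psi$ yields

$$F(\bar u+v)=F(\bar u)+Dv+\tfrac12\int_I\big[\bar\Psi_xz+\bar\Psi''(\zeta_v,\zeta_v)\big]dt+o(|\theta|^2).$$

If $\dot\xi=\bar f_x\xi+b$ and $\xi(t_1)=0$, integration of $(\lambda^T\xi)^{\displaystyle\cdot}$ gives $\int_Il^T\bar\Psi_x\xi\,dt=\int_I\lambda^Tb\,dt$. The choice $\xi=z$ identifies the last integral above with $\mathcal Q(v)$. The choice $\xi=y_v$ gives the formula for $l^TDv$. ∎

**Lemma 5.2.** The set $S$ is nonempty. If $v_1,\dots,v_r$ are critical, $\alpha_i:S\to[0,\infty)$ are continuous, and $s(l)=\sum\alpha_i(l)v_i$, then $Q_l(s(l))\ge0$ for some $l\in S$.

**Proof.** Suppose that $Q_l(s(l))<0$ for all $l\in S$. If $S$ is empty, take $s=0$. Extend the $\alpha_i$ to nonnegative continuous functions on the closed unit ball $\Omega$ of $R^{1+M+N}$. The set

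$$\Sigma=\{l:\ |l|=1,\ Q_l(s(l))\ge0\}$$

is compact and disjoint from $\Lambda$.

By (5) and Lemma 5.1, $\Lambda$ consists exactly of the vectors that are nonnegative on $D\mathcal V+P$. Hence there are finitely many $c_j=Dw_j+p_j$, with $w_j\in\mathcal V$ and $p_j\in P$, such that every $l\in\Sigma$ has $l^Tc_j<0$ for some $j$. For $\kappa>0$ put

$$w(l)=\kappa\sum_j(-l^Tc_j)_+w_j,\qquad p(l)=\kappa\sum_j(-l^Tc_j)_+p_j.$$

Then $l^T(Dw(l)+p(l))=-\kappa\sum_j(-l^Tc_j)_+^2$. Let $e_0=(1,0,0)$. Choosing first $\kappa$ large and then $\delta>0$ small, we find that

$$G(l)=\tfrac12\mathcal Q(s(l))+Dw(l)+p(l)+\delta e_0$$

satisfies $l^TG(l)<0$ on the whole unit sphere.

Put $u_\epsilon(l)=\bar u+\epsilon s(l)+\epsilon^2w(l)$. By Lemma 5.1, the continuous maps

$$G_\epsilon(l)=\epsilon^{-2}\big[F(u_\epsilon(l))-F(\bar u)-\epsilon Ds(l)\big]+p(l)+\delta e_0$$

converge to $G$ uniformly on $\Omega$ as $\epsilon\to0+$. Thus $l^TG_\epsilon(l)<0$ on the sphere for small $\epsilon$. It follows that $G_\epsilon$ vanishes somewhere in $\Omega$. Otherwise Brouwer's theorem would give a fixed point of $G_\epsilon/|G_\epsilon|$, at which $|l|=1$ and $l^TG_\epsilon(l)>0$.

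At a zero of $G_\epsilon$,

$$F(u_\epsilon(l))-F(\bar u)=\epsilon Ds(l)-\epsilon^2p(l)-\epsilon^2\delta e_0\in-P-\epsilon^2\delta e_0.$$

So $u_\epsilon(l)$ satisfies (3) and the active constraints in (4), and has smaller cost than $\bar u$. It also satisfies the inactive constraints when $\epsilon$ is small. This contradicts optimality. ∎

## 6. COMPLETION OF PROOFS

A *polyhedron* in a real vector space is a finite union of simplices. By a *map into* a subset $Z$ of the space we mean a continuous map into some polyhedron contained in $Z$. Homotopies are understood in the same way.

The set $Z$ is *$r$-connected* if it is nonempty and every map $\mathbb S^j\to Z$, $0\le j\le r$, extends over the ball. Thus $(-1)$-connected means nonempty, and we impose no condition when $r<-1$. For simplicial complexes, realized in the vector space with the vertices as a basis, this is the usual notion. Every map from a polyhedron of dimension at most $r$ into an $r$-connected set is homotopic to a constant, by extension over the cone one cell at a time.

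Let $V$ carry a reflexive symmetric relation, and call related elements *neighbors*. The *clique complex* of $V$ has as simplices the finite sets of pairwise neighbors. The following lemma is Meshulam's [13]. We adapt the proof of [14, Theorem 3.1], because $V$ may be infinite and an element counts as its own neighbor.

**Lemma 6.1.** Let $e\ge0$ be an integer. Suppose that every subset of $V$ with at most $2e$ elements has a common neighbor in $V$. (For the empty subset this means $V\neq\emptyset$.) Then the clique complex of $V$ and its $e$-skeleton are $(e-1)$-connected.

**Proof.** We use a standard form of the nerve lemma: a finite union of subcomplexes is $r$-connected if every intersection of $j\ge1$ of them is $(r-j+1)$-connected. For two subcomplexes this follows from the van Kampen, Mayer–Vietoris and Hurewicz theorems. The general case follows by induction on their number.

We induct on $e$, the case $e=0$ being clear. The image of a sphere lies in a finite union of closed stars of vertices, and each star is contractible. For $2\le j\le e+1$, the intersection of $j$ stars is the clique complex of the set of common neighbors of their centers. Within that set, any $2e-j$ or fewer elements have a common neighbor. Since $2e-j\ge2(e-j+1)$, the induction hypothesis shows that the intersection is $(e-j)$-connected. The union is therefore $(e-1)$-connected. The assertion about the skeleton follows by cellular approximation. ∎

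The next lemma is a finite-dimensional selection theorem of the kind proved in [15].

**Lemma 6.2.** Let $S\subseteq\mathbb S^d$ be nonempty and closed. Let $Z_l$, $l\in S$, be $(d-1)$-connected subsets of a convex set $E$. Suppose that $\{l\in S:A\subseteq Z_l\}$ is open in $S$ for every polyhedron $A\subseteq E$. Then there is a map $s:S\to E$ with $s(l)\in Z_l$ for all $l$.

**Proof.** Setting $Z_l=E$ outside $S$ preserves the hypotheses, so assume $S=\mathbb S^d$. We construct finite open covers $\mathcal O_0,\dots,\mathcal O_d$ and nonempty polyhedra $A_j(O)$, $O\in\mathcal O_j$, such that

$$A_j(O)\subseteq Z_l\qquad\text{for all }l\in\overline O. \tag{12}$$

For $j=0$, choose a point of each $Z_l$ and use openness and compactness.

Suppose that $\mathcal O_j$ has been constructed, where $j<d$. Fix $l$, and let $A$ be the union of the $A_j(O')$ with $l\in\overline{O'}$. Then $A\subseteq Z_l$. The $j$-skeleton of $A$ can be contracted to a point in a polyhedron $A^*$ with $A\subseteq A^*\subseteq Z_l$. Hence every map $\mathbb S^j\to A$ extends over the ball into $A^*$.

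Choose an open neighborhood $O$ of $l$ such that $A^*\subseteq Z_{l'}$ for $l'\in\overline O$, and such that $O$ meets only those $O'\in\mathcal O_j$ whose closures contain $l$. Put $A_{j+1}(O)=A^*$. Finitely many such neighborhoods form $\mathcal O_{j+1}$.

Triangulate $S$ so finely that each $j$-simplex $\sigma$ lies in some $O_\sigma\in\mathcal O_j$. We define $s$ on successive skeleta so that $s(\sigma)\subseteq A_j(O_\sigma)$. At the vertices this is a choice of points. If $\sigma$ has dimension $j+1$, then $O_\tau$ meets $O_\sigma$ for each facet $\tau$. So $s(\partial\sigma)$ lies in the polyhedron $A$ used to construct $O_\sigma$, and $s$ extends over $\sigma$ as required. By (12), $s(l)\in Z_l$. ∎

Let $Q$ be a quadratic form with symmetric bilinear form $B$, and let $e\ge0$ be an integer. Call two vectors at which $Q$ is negative *$e$-neighbors* if

$$e\,B(v,w)<\sqrt{Q(v)Q(w)}. \tag{13}$$

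This relation is reflexive, symmetric and invariant under positive scaling.

**Lemma 6.3.** $Q$ is negative on the convex hull of any $e+1$ or fewer pairwise $e$-neighbors.

**Proof.** Scale the vectors so that $Q(v_i)=-1$. It suffices to consider $\sum_{i=1}^rc_iv_i$ with all $c_i>0$ and $2\le r\le e+1$. By (13) and the Cauchy–Schwarz inequality,

$$Q\Big(\sum c_iv_i\Big)<-\sum c_i^2+\frac1e\sum_{i\ne j}c_ic_j\le\Big(-1+\frac{r-1}e\Big)\sum c_i^2\le0.\qquad∎$$

Every map $s$ from $S$ into the critical cone has the form required in Lemma 5.2. Indeed, one can triangulate a polyhedron in the cone containing its image and use barycentric coordinates. Also, $S$ is a closed subset of the $d$-dimensional unit sphere of the span of $\Lambda$.

**Proof of Theorem 4.1.** Suppose that (7) cannot be achieved. Then, for every $l\in S$, every subset of $V_l$ with at most $2d$ elements has a common $d$-neighbor in $V_l$ with respect to $Q_l$. Let $Z_l$ be the $d$-skeleton of the corresponding clique complex. It is $(d-1)$-connected by Lemma 6.1.

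Realize all the $Z_l$ in the convex hull $E$ of a basis indexed by $Y$. A given simplex belongs to $Z_l$ exactly when it has dimension at most $d$ and finitely many strict inequalities, continuous in $l$, hold. A polyhedron in $E$ involves only finitely many basis vectors. Hence the openness hypothesis of Lemma 6.2 holds, and there is a selection $s(l)\in Z_l$.

Let $\pi$ be the linear map that sends each basis vector to the corresponding element of $Y$. Then $\pi s$ is a map into the critical cone. By Lemma 6.3, $Q_l(\pi s(l))<0$ for all $l\in S$, which contradicts Lemma 5.2.

For $\gamma=0$, squaring (7) gives (8) on $V_l$. Outside $V_l$, (8) is immediate. ∎

**Proof of Theorem 4.2.** Suppose that no multiplier has both properties. We show that

$$Z_l=\{v\in K:\ Q_l(v)<0\}$$

is $(d-1)$-connected for every $l\in S$. These sets satisfy the openness hypothesis of Lemma 6.2 by compactness of polyhedra, so Lemmas 6.2 and 5.2 will give a contradiction. We shall use the fact that a compact subset of a convex polytope on which $Q_l<0$ lies in a subpolyhedron on which $Q_l<0$.

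Fix $l$ and omit it from $Q$ and $B$. Put $b=\min(a,d)$ and $e=d-b$. Choose $w_1,\dots,w_b\in L$ with $B(w_i,w_j)=-\delta_{ij}$, and let $W$ be their span. Define

$$K_0=\{v\in K:\ B(v,W)=0\},\qquad Z_0=\{v\in K_0:\ Q(v)<0\}.$$

Then $K=W\oplus K_0$. The component of $v$ in $K_0$ is $\tilde v=v+\sum B(v,w_i)w_i$, and

$$Q(\tilde v)=Q(v)+\sum B(v,w_i)^2,\qquad B(\tilde v,h)=B(v,h)\quad(h\in K_0). \tag{14}$$

*Step 1. Any $2e$ or fewer elements of $Z_0$ have a common $e$-neighbor in $Z_0$.* If $a>d$, then $e=0$, and $Z_0\ne\emptyset$ because the index on $L$ exceeds $\dim W$. If $a\le d$, normalize the given elements and take them as $\mathcal T$. By assumption (9) fails at some $v$. By (14), $\tilde v$ is the required neighbor.

*Step 2. $Z_0$ is $(e-1)$-connected.* Let $g:\mathbb S^j\to Z_0$, where $0\le j\le e-1$. Triangulate the sphere so finely that $B(g(\xi),g(\xi'))<0$ whenever $\xi$ and $\xi'$ lie in one simplex. The convex hull of the image of each simplex then lies in $Z_0$. So $g$ is homotopic in $Z_0$ to its piecewise linear interpolant.

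The interpolant factors through the $e$-skeleton of the clique complex of $e$-neighbors in $Z_0$. This skeleton is $(e-1)$-connected by Step 1 and Lemma 6.1, and it maps linearly into $Z_0$ by Lemma 6.3. Hence $g$ is homotopic to a constant.

*Step 3. $Z_l$ is $(d-1)$-connected.* It is nonempty since it contains $Z_0$. Let $g:\mathbb S^j\to Z_l$, where $0\le j\le d-1$, and write $g=g_W+g_0$ according to $K=W\oplus K_0$. After a small homotopy, we may assume that $g$ is piecewise linear and that the values of $g_W$ at any $b$ or fewer vertices are linearly independent. Then $A=g_W^{-1}(0)$ is either empty or a polyhedron of dimension at most $j-b\le e-1$.

On $A$, the map $g_0$ takes values in $Z_0$. By Step 2, its restriction to $A$ is homotopic in $Z_0$ to a constant $v_0\in Z_0$. If $A$ is empty, choose any $v_0\in Z_0$. Take a convex polytope in $K_0$ containing $v_0$, the image of $g_0$ and the image of this homotopy. Tietze's theorem, followed by projection onto the polytope, extends the homotopy to

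$$\Gamma:\mathbb S^j\times[0,1]\to K_0,\qquad \Gamma(\cdot,0)=g_0,\quad \Gamma(\cdot,1)=v_0.$$

We have $Q(\Gamma)<0$ on an open neighborhood of $A\times[0,1]$. Outside this neighborhood, $Q(g_W)$ is bounded above by a negative constant. Therefore, for large $\kappa\ge1$,

$$Q(\kappa g_W+\Gamma)=\kappa^2Q(g_W)+Q(\Gamma)<0$$

everywhere. This gives homotopies in $Z_l$

$$g_W+g_0\ \simeq\ \kappa g_W+g_0\ \simeq\ \kappa g_W+v_0\ \simeq\ v_0,$$

of which the first and last only rescale $g_W$. ∎

**Proof of Corollary 4.1.** For (a), use Theorem 4.1 with $\gamma=0$. By (7), every element of $V_l$ conflicts with one of at most $2d$ tests, so $|V_l|\le2d\Delta$.

For (b), take $\gamma=d\eta$. If $v\in V_l$, then (7) gives a conflicting $h$ with $dB_l(v,h)>d\eta$, which is impossible. Thus $V_l$ is empty. ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 with $\gamma=0$ to the convex cone generated by $Y$, obtaining $l$ and $\mathcal T$. Suppose that $Q_l(w)<0$ for some $w$ in the span of $Y$. Choose distinct $v_1,\dots,v_r\in Y$ whose span contains $w$ and whose cone contains $\mathcal T$.

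The matrix $(B_l(v_i,v_j))$ has least eigenvalue $\mu<0$. Its off-diagonal entries are nonpositive, so taking absolute values of coordinates does not increase its Rayleigh quotient. Hence $\mu$ has a unit eigenvector $c\ge0$. For $v=\sum c_iv_i$ we get $Q_l(v)=\mu<0$ and $B_l(v,v_i)=\mu c_i\le0$. Thus $B_l(v,h)\le0$ for all $h\in\mathcal T$, contrary to (8). ∎

**Proof of Corollary 4.3.** We use the absolute value device familiar from the Beurling–Deny criterion. Take $l$ and $\mathcal T$ from Theorem 4.1 with $Y=K$ and $\gamma=0$. Suppose that the infimum $\mu$ of $Q_l$ on the unit sphere of $K-K$ is negative. It is finite by (ii).

Let $v_r$ be a minimizing sequence, and put $w_r=v_r^++v_r^-\in K$. By (iii), $\|w_r\|=1$ and

$$Q_l(w_r)=Q_l(v_r)+4B_l(v_r^+,v_r^-)\le Q_l(v_r).$$

So $Q_l(w_r)\to\mu$. The form $B_l-\mu\langle\cdot,\cdot\rangle$ is positive semidefinite. Its Cauchy–Schwarz inequality and (i) give

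$$B_l(w_r,h)=\mu\langle w_r,h\rangle+o(1)\le o(1)\qquad(h\in\mathcal T).$$

Passing to the limit in (8) yields $\mu\ge0$, a contradiction. ∎

**Proof of Theorem 4.3.** In both examples $I=[0,1]$, $\dot x=u$, $x(0)=0$ and $X=U=(-2,2)^n$. The set $\mathbf U$ consists of all measurable controls with values in $[0,1]^n$, and $\bar u=0$.

Given quadratic forms $q_0,\dots,q_d$, we take as integrands their symmetric bilinear forms $q_i(x,u)$. The functionals are then $\frac12q_i(x(1))$, and A1–A4 hold. Also $D=0$, all constraints are active, all variations are critical, and $\dim\Lambda=d+1$. Writing $l=(l_0,\dots,l_d)$, we have

$$Q_l(v)=\sum_{i=0}^dl_i\,q_i\Big(\int_Iv\,dt\Big).$$

Let $Y$ consist of the coordinate unit vectors, regarded as constant controls.

(a) Let $n=2d$, with coordinates $x=(a_1,b_1,\dots,a_d,b_d)$. Use the cost and the $d$ inequality constraints given by

$$q_0=|x|^2+4\sum_{i=1}^da_i(b_i-a_i),\qquad q_i=a_i^2-b_i^2-\frac{|x|^2}{4d}.$$

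At a feasible endpoint, $a_i,b_i\ge0$ and

$$a_i(a_i-b_i)\le(a_i^2-b_i^2)_+\le\frac{|x|^2}{4d}.$$

Hence $q_0\ge0$ there, and $\bar u$ is optimal.

Let $v_i,w_i\in Y$ correspond to $a_i,b_i$. Every multiplier has nonnegative components, so

$$Q_l(v_i)+Q_l(w_i)=-2l_0-\frac1{2d}\sum_{j=1}^dl_j<0.$$

Thus, with $\gamma=0$, the set $V_l$ meets each pair $\{v_i,w_i\}$. The only cross terms between distinct elements of $Y$ that can be nonzero are $B_l(v_i,w_i)=2l_0$.

Suppose that $\mathcal T\subseteq V_l$ and that every element of $V_l$ has a positive cross term with some element of $\mathcal T$. Then the partner of each element of $V_l$ belongs to $\mathcal T$, and hence to $V_l$. Applying this twice shows that $\mathcal T$ contains both members of every pair. So $|\mathcal T|=2d$.

Next, replace each element of $Y$ by its multiples by $1,\dots,\Delta$. Each element of the new set conflicts with at most $\Delta$ others, and every multiplier has at least $d\Delta$ exceptions. Finally, $\Psi_{xx}=\Psi_{uu}=0$ in this example, which justifies Remark 4.1.

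(b) Let $n=d+1$, with coordinates $x=(\xi_0,\dots,\xi_d)$. Use the cost and the $d$ equality constraints given by

$$q_0=\Big(\sum_{j=0}^d\xi_j\Big)^2-(d+1)|x|^2,\qquad q_i=d^3(\xi_i^2-\xi_0^2).$$

At a feasible endpoint all coordinates are equal, so $q_0=0$ and $\bar u$ is optimal. For the elements $v_0,\dots,v_d$ of $Y$,

$$B_l(v_i,v_j)=l_0\le1\quad(i\ne j),\qquad Q_l(v_j)=-dl_0+\mu_j,$$

where $\mu_j=d^3l_j$ for $j\ge1$ and $\sum_{j=0}^d\mu_j=0$. With $\hat l=(l_1,\dots,l_d)$, we have

$$\min_j\mu_j\le-\frac1d\max_j|\mu_j|\le-d|\hat l|.$$

Therefore every multiplier satisfies $\min_jQ_l(v_j)\le-d(l_0+|\hat l|)\le-d$. This proves that Corollary 4.1(b) is sharp, with $\eta=1$.

Given $0\le c<d$, choose $\gamma$ with $c<\gamma<d$. Then $V_l\ne\emptyset$ for every multiplier, while

$$cB_l(v,h)\le c<\gamma<\sqrt{Q_l(v)Q_l(h)}\qquad\text{for all }v,h\in V_l.$$

So (7) fails with the factor $c$, however many tests are allowed. ∎

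## 7. CONCLUSION

Under A1–A4, the pairwise hypothesis in the common multiplier theorem can be replaced by a sign check against at most $2d$ test variations, and this number is optimal for general sets of critical variations. Some correction to the second order inequality is unavoidable, since a common multiplier need not exist. The proof gives the existence of the tests but no procedure for finding them. We have not determined whether the constants in Theorem 4.2, or the factor $d^2$ in (8), are optimal.
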